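# On Traps in the Error Surface of Wide Recurrent Networks for Data Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

The error surface of a recurrent network for trees and graphs has no barriers once the hidden units sufficiently outnumber the $P$ distinct substructures of the training set. This condition says nothing about generalization, and the theory of feedforward networks suggests that far fewer units should keep the barriers low when the concept is simple. In this paper we show that this expectation fails. We construct training sets that one hidden unit classifies and on which, at every width up to a constant fraction of $P$, a network with bounded weights is enclosed by a wall of almost chance-level error. The width needed to lower such walls is exponential in the depth of the structures. For sequences, we show that almost every orthogonal recurrent network of gain greater than one, however wide, is enclosed in the same way on some training set. The threshold one is sharp.

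## 1 Introduction

A recurrent network can be unfolded along a tree or an acyclic graph as well as along a sequence [Pollack, 1990; Sperduti and Starita, 1997]. It is then trained by descending an error surface, and one would like to know how many hidden units make that surface easy to descend.

Following work on multilayer networks [Poston *et al.*, 1991] and on sequences [Bianchini *et al.*, 1994], Frasconi, Gori & Sperduti [1997] proposed using as many units as there are distinct substructures in the training set, a number they called its *power pointer*. They noted that this bound is of doubtful use for design, because it is unrelated to generalization. This leaves open whether the size of the concept can replace the size of the data.

For feedforward networks there is a positive answer, provided that one measures the height of barriers. Suboptimal local minima can occur at every width [Ding *et al.*, 2022], and so can suboptimal valleys [Venturi *et al.*, 2018] and disconnected solutions for a two-unit teacher [Kuditipudi *et al.*, 2019]. Nevertheless, the barriers of regularized networks with one hidden layer tend to zero as the width grows [Freeman and Bruna, 2017]. Barriers are also low in deeper networks that tolerate the removal of units [Kuditipudi *et al.*, 2019], in agreement with experiments [Draxler *et al.*, 2018]. Bad valleys have recently been excluded for a class of tree tensor networks [Furman *et al.*, 2026].

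Expanding recurrent dynamics are known to produce steep and rough surfaces [Pascanu *et al.*, 2013; Ribeiro *et al.*, 2020]. A steep region, however, need not enclose anything, and additional units might open a way around it.

In this paper we prove that they need not. We exhibit closed walls on which the error is almost that of a network that ignores its input, whatever the output weights. The walls persist up to a width proportional to the power pointer, even though the class of each example is written in the label of its supersource. They also surround almost every network with the orthogonal initialization of Saxe *et al.* [2014] at gain above one, for a suitable set of sequences. To our knowledge, no earlier result gives barriers of width-independent height for bounded weights and a concept of fixed size.

The constructions exploit weight sharing: one part of each example makes the network test its own weights, and a failed test erases the signal on which the output depends. Forcing weights by data is familiar from hardness proofs [Blum and Rivest, 1992], and the idea of self-testing comes from Blum *et al.* [1993].

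## 2 Recurrent networks on data structures

We use the model of Frasconi *et al.* [1997], with $f=\tanh$. Unless it has a subscript, $\|\cdot\|$ denotes the largest absolute entry.

- *Learning environment.* A DOAG (directed ordered acyclic graph) has a label $u_v\in\mathbb R^m$ and an ordered list of children $v[1],v[2],\dots$ at each node $v$. It also has a *supersource* from which every node can be reached. We say that $v[r]$ is at *port* $r$. Sequences are the case of outdegree one.

  An environment consists of $L$ DOAGs with classes $d_l=\pm1$. Its *power pointer* $P$ is the number of distinct DOAGs rooted at its nodes. Its *depth* $D$ is the largest number of nodes on a directed path. We call it *transparent* if the last component of each supersource label equals the class.

- *Network.* With $n$ hidden units and hidden weights $\theta=((V_r),W,b)$, the state at $v$ is
$$x_v=f\Big(\sum_r V_r\,x_{v[r]}+Wu_v+b\Big).$$
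  The *readout* $\bar M=(M,m_0)$ gives example $l$ the output $f(a_l)$, where $a_l=M\cdot x+m_0$ and $x$ is the state at its supersource. The *row norm* $B$ of $\theta$ is the largest row sum of $\sum_r|V_r|$, with absolute values taken entrywise.

- *Cost index.* We put
$$E(\theta,\bar M)=\frac1L\sum_{l=1}^L\beta(d_la_l).$$
  The function $\beta\ge0$ is non-increasing and $\Lambda$-Lipschitz, and it vanishes exactly on $[\mu,\infty)$, where $\mu>0$. We also require $\beta(0)=1$ and $\beta(t)+\beta(-t)\ge2$. The threshold-LMS cost $\beta(t)=\max\{0,1-f(t)/f(\mu)\}^2$ is an example. Constants may depend on $\beta$.

The level $E=1$ is the chance level: on balanced classes it is the error of the best constant output. On a transparent environment, one hidden unit without recurrent connections attains $E=0$.

## 3 Bounds on the hidden units needed to lower the barriers

**Definition 1** *The* barrier *of a configuration $(\theta,\bar M)$ is the infimum of $\max E-E(\theta,\bar M)$ over all continuous paths from it to a zero of $E$, the maximum being taken along the path.*

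We first record when barriers are low. The proposition below adapts the method of freeing units [Freeman and Bruna, 2017; Venturi *et al.*, 2018; Kuditipudi *et al.*, 2019], and serves as the benchmark for our theorems. Part (a) is the power pointer bound, stated for barriers.

**Proposition 1** *Suppose that $k\le n$ hidden units can attain $E=0$. Then the barrier of $(\theta,\bar M)$ is*

*(a) zero, if $n\ge P+k$;*

*(b) at most $\Lambda k\|M\|_1(1+B+\dots+B^{D-1})/n$;*

*(c) at most $C\|M\|_2\,n^{-c}$, if $\sum_r\|V_r\|_2\le g<1$, where $C,c>0$ depend on $k$ and $g$ but not on the environment.*

Proof: see Appendix A. □

**Definition 2** *A configuration $(\theta_0,\bar M_0)$ lies in an $(\alpha,\varepsilon)$-*trap *if there is $\delta\in(0,1)$ such that*

1. *$E(\theta_0,\bar M_0)\le\alpha+\varepsilon$, and $E(\theta_0,\bar M_0)=0$ if $\alpha=0$;*
2. *$E(\theta,\bar M)\ge\alpha-\varepsilon$ for every readout and every $\theta$ in the* box *$\|\theta-\theta_0\|\le\delta$;*
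3. *$E(\theta,\bar M)\ge1-\varepsilon$ for every readout and every $\theta$ on the* wall *$\|\theta-\theta_0\|=\delta$.*

If $\alpha>\varepsilon$, every path to a solution crosses the wall, so the barrier is at least $1-\alpha-2\varepsilon$. No bound is imposed on the weights along the path.

**Theorem 1** *Let $\alpha\in[0,1)$ and $\varepsilon\in(0,1)$. For every sufficiently large power $N$ of $4$ there is a transparent environment of outdegree $5$, with labels in $[-4,4]^3$ and*
$$P\le C_\varepsilon N,\qquad D\le C\log N,$$
*that has the following property. For every width $n\le N$, an $(\alpha,\varepsilon)$-trap contains a configuration with hidden weights in $\{0,1,\pm2\}$, row norm at most $10$, and $\|M_0\|_1=2\mu$. The constant $C$ is absolute.*

Proof: see Appendix B. □

One environment serves all these widths. Its barriers stay at full height until $n$ is of order $P$, and they vanish at $n=P+1$.

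**Corollary 1** *Consider environments with power pointer at most $P$ and depth at most $D$ on which one unit attains $E=0$. Let $n^*(P,D)$ be the least width from which on every configuration with $B\le10$ and $\|M\|_1\le2\mu$ has barrier at most $1/2$ on all of them. There are constants $c,C>0$ such that*
$$c\,\min\{P,\,2^{cD}\}\ \le\ n^*(P,D)\ \le\ C\min\{P,\,10^{D}\}.$$

Proof: The upper bound is Proposition 1(a, b). For the lower bound, apply Theorem 1 with $\alpha=0.2$, $\varepsilon=0.1$, and the largest $N$ allowed by $P$ and $D$. □

The weights in Theorem 1 are specially designed. The next result shows that typical weights can be trapped too, already on sequences.

**Theorem 2** *Let $n\ge1$ and $g>1$. For Haar-almost every orthogonal $n\times n$ matrix $Q$ and almost every $w\in\mathbb R^n$, the hidden weights*
$$\theta_0:\qquad V_1=gQ,\quad W=[w,\,0],\quad b=0$$
*have the following property. For all $\alpha\in[0,1)$ and $\varepsilon\in(0,1)$, there is a transparent environment of $O(n^3/\varepsilon^2)$ sequences, with labels in $[-1,1]^2$, on which $(\theta_0,\bar M_0)$ lies in an $(\alpha,\varepsilon)$-trap. The readout $\bar M_0$ has one nonzero entry, which depends only on $g$ and $\mu$.*

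Proof: see Appendix C. □

**Example 1** Consider orthogonal networks of gain $g$ with bounded readout, on transparent environments. For $g<1$, the worst barrier tends to zero with the width, by Proposition 1(c). For every $g>1$, its supremum is at least one at every width, by Theorem 2. Networks with $g<1$ forget exponentially fast. This is a counterpart, for barriers, of the conflict between memory and trainability described by Bengio *et al.* [1994].

**Example 2** Take $\alpha=0$ in either theorem. The trapped network is then a solution. The one-unit solution, with weight $1$ on the class component, lies outside the box, as do all its copies under permutations and sign changes of the units. Every path from the first solution to any of these reaches error $1-\varepsilon$.

**Example 3** Consider trees with at most $s$ nodes and depth $O(\log s)$, with bounded $k$, $B$ and $\|M\|_1$. By Proposition 1(b), a width polynomial in $s$ makes the barriers small, however many examples there are. The DOAGs of Theorem 1 unfold into trees of size $N^{O(1)}$, so a polynomial width is also necessary.

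## 4 Conclusions

We have shown that the power pointer is the right worst-case width, up to a constant factor, even if one only asks for barriers below $1/2$, bounded weights, and concepts that need a single unit. Hence no width bound can depend on the concept and the weight norms alone. Contraction gives a bound independent of the data. Bounded depth gives one too, at a cost that is necessarily exponential in the depth.

Both theorems concern constructed environments with real-valued labels. They do not say how often training enters a trap, and Theorem 2 does not bound the length of its sequences. Whether walls of this height occur at every width for uniformly random strings remains open.

## Appendix

### A Proof of Proposition 1

Suppose that a set $K$ of $k$ units has zero outgoing weights, both in every $V_r$ and in $M$. We can move the incoming weights of $K$ to those of a $k$-unit solution without changing the output. We then move the readout linearly to that of the solution. Each margin $d_la_l$ moves linearly to a value at least $\mu$, so no cost increases. It remains to bound the price of zeroing the outgoing weights of some $K$.

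**(a)** The states span a space of dimension at most $P$. Hence some $k$ coordinates are fixed linear combinations of the others at all nodes. Their outgoing weights can be transferred continuously to the other units without changing any activation.

For the remaining parts, multiply the outgoing weights of $K$ by $\lambda$, decreasing from $1$ to $0$. This is equivalent to multiplying the states of those units by $\lambda$. Let $\Delta_v$ be the resulting change of state at $v$.

**(b)** Entrywise, $|\Delta_v|\le\mathbf 1_K+\sum_r|V_r||\Delta_{v[r]}|$. With $A=\sum_r|V_r|$, each $a_l$ therefore changes by at most $|M|^\top\sum_{t<D}A^t\mathbf 1_K$. The entries of $|M|^\top\sum_{t<D}A^t$ sum to at most $\|M\|_1\sum_{t<D}B^t$. Let $K$ index the $k$ smallest.

**(c)** Choose $K$ uniformly at random, and unfold an example into a tree. By induction, $\|\Delta_v\|_2\le\kappa:=\sqrt k/(1-g)$. If the scaling is applied only in the top $t$ levels, the root state differs from the fully scaled one by at most $\kappa g^t$. For this truncated scaling, put
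$$S_v=\sup_{\|y\|_2=1}\Big(\mathbb E_K\sup_\lambda\,(y\cdot\Delta_v)^2\Big)^{1/2}.$$

Let $z=\sum_rV_r\Delta_{v[r]}$ and $S=\max_rS_{v[r]}$. The change $\Delta_v$ has three parts:

- The direct scaling contributes at most $k/\sqrt n$ to $S_v$.
- The term linear in $z$ contributes at most $S$.
- The Taylor remainder contributes at most $\kappa S$, because $\sum_i|y_i|z_i^2\le\kappa(\sum_iy_i^2z_i^2)^{1/2}$.

Thus $S_v\le kn^{-1/2}(2+\kappa)^t$ at the root. Take $t=\lfloor\log n/(4\log(2+\kappa))\rfloor$. The expected largest change in $a_l$ is then at most $\|M\|_2(kn^{-1/4}+\kappa g^t)$. Average over the examples and choose a $K$ that does no worse than the mean. □

### B Proof of Theorem 1

#### B.1 Confused pairs

This reduction serves both theorems. The environment will consist of at least $1/\varepsilon$ pairs, each with one positive and one negative example. A fraction $\alpha$ of the pairs, rounded up, is declared *sealed*, and the rest are *open*.

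Put $\gamma=\min\{1/2,\varepsilon/(2\Lambda\mu)\}$. A pair with output activations $a^\pm$ is *confused* if $|a^\pm-a^0|\le\gamma|a^0|$ for some real $a^0$. If $M=0$, every pair is confused.

**Lemma 1** *The mean cost of a confused pair is at least $1-\varepsilon$.*

Proof: By symmetry, assume $a^0\ge0$, and put $t=(1-\gamma)a^0$. Then $\beta(-a^-)\ge\beta(-t)$. Also $\beta(a^+)\ge\beta(t)-4\Lambda\mu\gamma$: this is trivial if $t\ge\mu$, and otherwise $a^+-t\le2\gamma a^0\le4\gamma\mu$. Add the two inequalities. □

The following two properties therefore give an $(\alpha,5\varepsilon)$-trap, which suffices after rescaling $\varepsilon$.

**(I)** At $(\theta_0,\bar M_0)$, open examples cost $0$ and sealed examples cost at most $1+\varepsilon$.

**(II)** For every readout, sealed pairs are confused throughout the box, and all pairs are confused on the wall. For each configuration, a fraction $4\varepsilon$ of all pairs may be exceptions.

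#### B.2 The network

Write $N=4^h$ and number the units $0,\dots,n-1$. Let $e_j$ be the unit vectors, with $e_j=0$ for $j\ge n$, and let $\mathbf 1$ be the all-ones vector. Define $\theta_0$ by $W=[\mathbf 1,e_0,0]$, $b=0$ and, for $j<n$,
$$V_1=2I,\quad V_2=-2I,\quad V_3e_j=2e_{2j},\quad V_4e_j=2e_{2j+1},\quad V_5e_j=2e_{\lfloor j/2\rfloor}.$$
Its row norm is at most $10$. Values at $\theta_0$ are called *nominal*.

Put $\varphi(t)=f(2t)$. We have $\varphi(t)\ge1.5\,t$ on $[0,\frac12]$ and $\varphi'\le0.85$ on $[\frac12,1]$. Let $\sigma\in(0.9,1)$ be the positive fixed point of $\varphi$.

We build one graph with $O(N)$ nodes, without reference to $n$. The examples will be sub-DOAGs of it, so $P=O(N)$. We use the following conventions.

- Unspecified label components are zero. The first component is called the *offset*.
- A skipped port holds a *blank*, that is, a leaf with label zero.
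- A child needed at two ports of one node is duplicated.
- A *chain* is a succession of nodes, each having the previous one as its only child.

We take $\delta=N^{-C_0}$ for a large absolute constant $C_0$. Exponents written $O(1)$ do not depend on $C_0$.

We shall use one smoothness bound repeatedly. Consider a part of the graph of depth $O(1)\log N$, fed with states in $[-1,1]^n$, and let $\|\theta-\theta_0\|\le1/N$. Its states have derivatives up to order three, in $\theta$ and in the fed states, bounded by $N^{O(1)}$. Indeed, the row norm is bounded, so each level multiplies the bound for a given order by a constant and adds a polynomial in $N$ and in the bounds for lower orders.

#### B.3 Probes

A *probe* is a node with nominal state zero. We construct $O(N)$ probes, of depth $O(\log N)$, whose joint state $z(\theta)$ satisfies
$$N^{-O(1)}\delta\ \le\ \|z(\theta)\|\ \le\ N^{O(1)}\delta\qquad\text{on the wall.}\tag{1}$$
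Let dots denote derivatives at $\theta_0$ in a direction $\dot\theta$. By Taylor's formula, it is enough to show that $\|\dot z\|\le1$ implies $\|\dot\theta\|\le N^{O(1)}$. Assume $\|\dot z\|\le1$.

The first two probes are a blank and a leaf labeled $(0,0,1)$. They show that $\dot b$ and the third column of $\dot W$ are $O(1)$. Biases and blanks therefore contribute $O(1)$ to the derivatives below.

A *source* for $e\in\{0,1\}^n$ is a way of adding $te$ to the nominal activation of a node, for every $|t|\le1$, without using port 1. We require the derivative of the added term to be $t\chi+O(K)$, where the vector $\chi$ and the bound $K\ge1$ do not depend on $t$.

To *test* a source, take $t\in\{\frac14,\frac12\}$ and feed one node with the source at value $t$. Put that node at port 1 of a second node, and feed the second node with the source at value $-2f(t)$. The second node is a probe, with derivative
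$$f(t)\dot V_1e+2t\,\mathrm{diag}\big(f'(te)\big)\chi-2f(t)\chi+O(K).$$
Divide by $f(t)$ and subtract the results for the two values of $t$. Both $t/f(t)$ and $tf'(t)/f(t)$ are strictly monotone for $t>0$. Hence
$$\chi=O(K),\qquad\dot V_1e=O(K).\tag{2}$$

The first two label components are sources for $\mathbf 1$ and $e_0$. Testing them bounds the first two columns of $\dot W$.

For a binary word $\omega$ of value $j$, write $e_\omega=e_j$; the empty word has value $0$. For $|t|\le\frac12$ we define a node $\pi(\omega,t)$ of nominal state $te_\omega$.

For the empty word, it is the leaf labeled $(0,f^{-1}(t),0)$. Given $\pi(\omega,\cdot)$, placing $\pi(\omega,t/2)$ at port $r\in\{3,4,5\}$ gives a source. So does placing $\pi(\omega,-t/2)$ at port $r=2$. For these sources $\chi=\pm\dot V_re_\omega/2$, and $K$ is any bound on $\dot\pi(\omega,\cdot)$. Define $\pi(\omega0,t)$ and $\pi(\omega1,t)$ by feeding a node with the source at port 3 or 4, respectively, at value $f^{-1}(t)$.

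Test all four sources for every $\omega$ of length at most $2h$. By (2) and induction on the length,
$$\|\dot\pi(\omega,t)\|,\ \ \|\dot V_re_\omega\|\ \le\ C^{|\omega|+1}\qquad(r=1,\dots,5).$$
The bound for $r=1$ comes from the test at port 2. The vectors $e_\omega$ include all unit vectors, so (1) follows.

The tests use a bounded number of amplitudes $t$. For each amplitude, the nodes $\pi(\omega,t)$ with $|\omega|=i$ and their descendants number $O(2^i)$. The total is $O(N)$.

#### B.4 Pooling

We next build a *pool* on a list of input nodes. Its output $\Gamma(\theta;z)$, as a function of their states $z$, satisfies
$$\Gamma(\theta_0;0)=0,\qquad\Gamma(\theta_0;z)\ge c\|z\|^2\,\mathbf 1\quad\text{for }\|z\|\le1,\tag{3}$$
with an absolute constant $c\in(0,\frac12]$.

1. Put each input at port 1 of two nodes with offsets $-1$ and $1$. Put those at ports 1 and 2 of a node with offset $4f(1)$. In each coordinate, this computes
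$$t\mapsto\varphi\big(2f(1)-f(1-2t)-f(1+2t)\big).$$
The value is at least $ct^2$, because $f(1-2t)+f(1+2t)=2\sinh2/(\cosh2+\cosh4t)$.
2. Combine the results in a balanced binary tree by $(x,y)\mapsto f(2x+2f(2y))$, which uses ports 1 and 2.
3. Apply port 5 a total of $2h$ times. This carries a lower bound on any coordinate to coordinate $0$.
4. Apply, $2h$ times, a node that has its input at both ports 3 and 4. This carries the bound to every coordinate.

Steps 2–4 preserve nonnegativity and lose nothing of a lower bound that is at most $\frac12$. This proves (3). A pool on $O(N)$ inputs has $O(N)$ nodes and depth $O(\log N)$.

#### B.5 The alarm

Define four more probes:

- $y_0$ is a node whose only child is a blank;
- $y_1$ pools the probes of B.3;
- $y_2$ pools copies of those probes with all labels, including those of their descendants, negated;
- $y_3$ pools the same number of blanks.

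We claim that at every $\theta$ on the wall, with $b$ its bias, some $y_i$ satisfies
$$\|y_i\|\ge\max\{\delta^3,\ 2.5\|b\|\}.\tag{4}$$

If $\|b\|\ge\delta^3$, this holds for $y_0=3b+O(N\delta\|b\|)$.

Suppose instead that $\|b\|<\delta^3$, and write $z=z(\theta)$. Negating both the labels and $b$ negates all states. So the inputs of $y_2$ are $-z$, and those of $y_3$ are $0$, up to errors $N^{O(1)}\delta^3$. Up to an error of that size,
$$y_1+y_2-2y_3=\Gamma(\theta;z)+\Gamma(\theta;-z)-2\Gamma(\theta;0).$$
Replacing $\theta$ by $\theta_0$ in this second difference, with $z$ fixed, changes it by at most $N^{O(1)}\delta\|z\|^2\le N^{O(1)}\delta^3$. By (1) and (3), its norm is therefore at least $N^{-O(1)}\delta^2$. For large $C_0$, this proves (4).

In the box, a step of a chain applied to a state with $\|x\|\ge2.5\|b\|$ gives a state of norm at least
$$f(1.5\|x\|)\ge\min\{1.2\|x\|,\tfrac12\}.$$
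Put a chain of length $O(\log(1/\delta))$ on each $y_i$. On the wall, one of the four chains ends with norm at least $\frac12$.

The *alarm* is the pool of these four ends. It is nominally zero. By (3), all its coordinates are at least $-N^{O(1)}\delta$ in the box, and at least $c/4-N^{O(1)}\delta$ on the wall.

Put the alarm at port 1 of a node with offset $\pm1/N$, and follow that node by a chain ending in $G^\pm$. If the sign is $+$, or if $\theta$ is on the wall, every coordinate starts at $1/(4N)$ or more. Each coordinate then evolves by $t\mapsto\varphi(t)+O(N\delta)$. It grows geometrically until it exceeds $\frac12$, and then contracts towards $\sigma$. With chains of length $O(\log(1/\delta))$, we obtain
$$G^+=\sigma\mathbf 1+O(N\delta)\ \text{ in the box},\qquad G^-=\sigma\mathbf 1+O(N\delta)\ \text{ on the wall}.\tag{5}$$
Nominally, however, $G^-=-G^+$.

#### B.6 The examples

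A large readout could still magnify the small differences left in (5), or the class component of the label. We prevent this by adding variation that no readout can cancel.

**Lemma 2** *For $J$ sufficiently large and $A=\lceil30J/\varepsilon\rceil$, there are $p_1,\dots,p_A\in[-1,1]^J$ with the following property. Every function*
$$F(p)=c_0+\sum_{i=1}^J(c_ip_i+c_i'p_i^2)$$
*has absolute value at least $J^{-1}\max_{i\ge1}\max\{|c_i|,|c_i'|\}$ at all but $\varepsilon A$ of these points.*

Proof: Normalize the maximum to $1$. We may assume $|c_0|\le2J+1$. Choose the points independently and uniformly.

For fixed $F$, the event $|F(p)|\le2/J$ has probability $O(J^{-1/2})$. To see this, fix every coordinate except one with a coefficient of modulus $1$. If the sublevel set of the resulting quadratic has length $\ell$, interpolation at three of its points spaced at least $\ell/4$ apart gives $1=O(J^{-1}\ell^{-2})$.

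The probability that $\varepsilon A$ or more points lie in this event is at most
$$2^A(CJ^{-1/2})^{\varepsilon A}\le J^{-\varepsilon A/3}\le J^{-10J}.$$
The normalized functions have a uniform $1/J$-net of size $(CJ^3)^{2J+1}\le J^{7J}$. A union bound finishes the proof. □

Take $J=2^h$. Write each unit index as $Ji+j$ with $0\le i,j<J$, and index the coordinates of the points from $0$.

A node with children $x,y$ at ports 3 and 4 nominally interleaves the coordinates of $\varphi(x)$ and $\varphi(y)$. Consider a perfect binary tree of $h$ levels of such nodes.

- With multiples of $\mathbf 1$ at the leaves, it produces any $J$-periodic vector with entries in $[-\frac12,\frac12]$.
- With multiples of $e_0$ at the leaves, it produces any such entries in the first $J$ coordinates. Interleaving the result with itself $h$ times then gives any vector in this range that depends only on $i$.

Put $\eta=N^{-3}$. For each point $p$ of Lemma 2, we thus obtain, with $O(J)$ nodes, the nominal states $(\eta p_i)_{i,j}$ and $(\eta p_j)_{i,j}$. For each ordered pair $(p,p')$ of points, one more node $Z_{pp'}$, using ports 1 and 2, has nominal coordinates $f(2\eta(p_i-p'_j))$.

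Each $(p,p')$ gives one pair of examples, whose supersources have $Z_{pp'}$ at port 2.

- In an open pair, the example of class $\pm1$ has $G^\pm$ at port 1 and label $(0,0,\pm1)$.
- In a sealed pair, both examples have $G^+$ at port 1. Their labels are $(\zeta_0-2\sigma,0,\pm1)$, where $\zeta_0>0$ is a small constant depending on $\varepsilon$.

The graph has $O(N/\varepsilon^2)$ nodes and depth $O(\log N)$. Take $M_0=2\mu e_0$ and $m_0=0$. Nominal supersource coordinates are $\pm\sigma+o(1)$ in open pairs and $f(\zeta_0)+o(1)$ in sealed pairs. This gives (I).

To prove (II), let $\zeta=2\sigma$ for open pairs and $\zeta=\zeta_0$ for sealed pairs. In the cases covered by (II), equation (5) shows that both supersource states are within $N^{O(1)}\delta$ of $x^0=f(\zeta\mathbf 1-2Z_{pp'}(\theta_0))$. Its coordinates are
$$x^0_{ij}=f(\zeta)-4\eta f'(\zeta)(p_i-p_j')+8\eta^2f''(\zeta)(p_i-p_j')^2+O(\eta^3),$$
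and $f''(\zeta)\ne0$.

Being confused is invariant under scaling the readout, so assume $\|M\|=1$. Extend $M$ by zeros to $N$ coordinates. Up to an error $O(N\eta^3)$, the number $a^0=M\cdot x^0+m_0$ is a function of $p$ of the form in Lemma 2, with
$$c_i=-4\eta f'(\zeta)\sum_jM_{ij}-16\eta^2f''(\zeta)\sum_jM_{ij}p'_j.$$

Choose a row $i$ of $M$ containing an entry of modulus $1$. Lemma 2, applied in $p'$, gives $|c_i|\ge16\eta^2|f''(\zeta)|/J$ for all but a fraction $\varepsilon$ of the points $p'$. Applied next in $p$, it gives
$$|a^0|\ge16\eta^2|f''(\zeta)|/N-O(N\eta^3)\ge N^{-8}$$
for all but a fraction $2\varepsilon$ of the pairs, for each of the two values of $\zeta$. Since $|a^\pm-a^0|\le N^{O(1)}\delta$, these pairs are confused when $C_0$ is large. This proves (II). □

### C Proof of Theorem 2

Write $V=gQ$. We assume that:

- $w,Qw,\dots,Q^{n-1}w$ are linearly independent;
- the numbers $|w_j|$ are distinct and nonzero;
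- $V^{-1}w$ has no zero entry;
- every square submatrix of $Q$ is nonsingular.

Each condition fails only on a proper analytic subset of each component of the space of pairs $(Q,w)$. All four therefore hold almost everywhere.

Write a nearby configuration as $\theta=(\tilde V,[\tilde w,\tilde v],\tilde b)$. We work in a closed box of radius $\delta_0$, to be reduced finitely many times, and choose $\delta\le\delta_0$ at the end. An *input* is the first component of a label. The second component is zero unless specified.

#### C.1 Loops determine the weights

The linearization of $\theta_0$ at the origin is controllable. By the implicit function theorem, every small state $x$ can be steered to $0$ by $n$ inputs $\kappa(x)$, with $\kappa$ analytic and $\kappa(0)=0$.

A *loop* consists of $n+3$ inputs from a small open cube about $0$, followed by $\kappa$ of the nominal state they produce. The second component of its last label is free in $(-1,1)$. Loops form a connected analytic family, and under $\theta_0$ they all end at the origin.

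The next lemma is related to the identifiability theorem of Albertini and Sontag [1993]. Here no output is observed, and only the coincidence of final states is used.

**Lemma 3** *For $\delta_0$ small, if all loops end in the same state under $\theta$, then $\theta=\theta_0$.*

Proof: Varying the free second component gives $\tilde v=0$.

Let $n\le t\le n+3$. Two small input words of length $t$ with the same nominal state have a common continuation to a loop. Every step of $\theta$ is injective, because $\tilde V$ is invertible. So the two words also have the same state under $\theta$.

The state under $\theta$ at time $t$ is thus a function $h_t$ of the nominal state. This function is analytic near $0$, because the map from inputs to nominal states is a submersion. For $n<t\le n+3$ and small $x,u$,
$$h_t\big(f(Vx+wu)\big)=f\big(\tilde Vh_{t-1}(x)+\tilde wu+\tilde b\big).\tag{6}$$

Fix $t\in\{n+1,n+2\}$. Put $H=f^{-1}\circ h_t\circ f$, $c=V^{-1}w$ and $\tilde c=\tilde V^{-1}\tilde w$. Equation (6) at times $t$ and $t+1$ gives, respectively,
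$$H(a+uw)=H(a)+u\tilde w,\qquad h_t(x+uc)=h_t(x)+u\tilde c.$$
Differentiating the second identity in $u$ and expressing it through $H$ gives
$$\sum_j\partial_jH_i(a)\,c_j\cosh^2a_j=\tilde c_i\cosh^2H_i(a).$$
Replace $a$ by $a+uw$ and use the first identity:
$$\sum_j\partial_jH_i(a)\,c_j\cosh^2(a_j+uw_j)=\tilde c_i\cosh^2\big(H_i(a)+u\tilde w_i\big).$$

For small $\delta_0$, both $\tilde c_i$ and $\tilde w_i$ are nonzero, and $\tilde w_i$ differs from every $\pm w_j$ except possibly $w_i$. Exponentials in $u$ with distinct exponents are linearly independent. Hence $\tilde w_i=w_i$, and for both signs
$$\partial_iH_i(a)\,c_i\,e^{\pm2a_i}=\tilde c_i\,e^{\pm2H_i(a)}.$$
Dividing the two equations gives $H_i(a)=a_i$. Thus $h_{n+1}$ and $h_{n+2}$ are the identity, and (6) yields $\theta=\theta_0$. □

#### C.2 Finitely many loops suffice

We use a dimension count of the kind found in Sontag [2002].

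**Lemma 4** *Let $F(\lambda,p)$ be analytic on $\mathbb R^q\times\Omega$, with $\Omega$ open and connected. For almost every $(p_1,\dots,p_A)$, each function $F(\lambda,\cdot)$ that is not identically zero vanishes at no more than $q$ of these points.*

Proof: At a zero of such a function, some $p$-derivative of some component, possibly of order zero, vanishes with nonzero $p$-gradient. The tuples $(\lambda,p_1,\dots,p_{q+1})$ consisting of such zeros are therefore covered by countably many manifolds of codimension $q+1$. These have smaller dimension than $\Omega^{q+1}$, so their projections to it are null. □

Apply Lemma 4 to the final state of a loop under $\theta$, minus a vector $y$. The parameter is $\lambda=(\theta,y)$, so $q=n^2+4n$. By Lemma 3, we obtain $\lceil q/\varepsilon\rceil$ loops such that, under any $\theta\ne\theta_0$ in the box, at most $q$ of them end at any one state.

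Apply Lemma 4 also to $u\mapsto M\cdot f(a+\tilde wu)+m_0$ on a small interval about $0$. This family has $3n+1$ parameters. The function is not identically zero when $M\ne0$ and the $|\tilde w_j|$ are distinct and nonzero. Indeed, among the terms with $M_j\ne0$, the one with largest $|\tilde w_j|$ has a complex pole closer to the real axis than any pole of the others.

We obtain $\lceil(3n+1)/\varepsilon\rceil$ *final inputs* $u$ and a number $\eta>0$ such that, for every $\theta$ in the box, every $x\in[-1,1]^n$ and every readout,
$$\big|M\cdot f(\tilde Vx+\tilde wu+\tilde b)+m_0\big|\ge\eta\|M\|\tag{7}$$
for all but $3n+1$ final inputs. To find $\eta$, normalize $\|M\|=1$ and assume $|m_0|\le n+1$, the other case being immediate. The $(3n+2)$-th smallest value of the left side is then a positive continuous function on a compact set.

#### C.3 Leaving the origin costs gain

Let $\Psi_\theta(x)=f(\tilde Vx+\tilde b)$ be the step with label zero. Since $I-V$ is invertible, $\Psi_\theta$ has a fixed point $x^*(\theta)$ that is continuous in $\theta$, with $x^*(\theta_0)=0$.

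Choose $1<g_1<g_2<g$, and choose $r_1>0$ with $f'\ge g_1/g_2$ on $[-2r_1,2r_1]$. Put $r=r_1g_1/g_2$. For small $\delta_0$, the singular values of $\tilde V$ are at least $g_2$, and we have $\|f^{-1}(x^*)\|\le r_1$ and $\|x^*\|_2\le r/2$. Distinguishing whether $\|\tilde V(x-x^*)\|\le r_1$ gives
$$\|\Psi_\theta(x)-x^*\|_2\ge\min\{g_1\|x-x^*\|_2,\ r\}.\tag{8}$$

We next claim that, for small $\delta_0$ and some $g_3\in(1,g)$,
$$\|D(\Psi_\theta\circ\Psi_\theta)(x)\|_2\le g_3^2\qquad\text{for }x\in[-1,1]^n,\ \|x\|_2\ge r/4.\tag{9}$$
By compactness, it is enough to show that this norm is below $g^2$ at $\theta_0$ for every $x\ne0$.

Put $x_1=f(Vx)\ne0$ and $x_2=f(Vx_1)$. The derivative is $g^2D_2QD_1Q$, where $D_i=\mathrm{diag}(1-x_i^2)$. If its norm were $g^2$, some $z\ne0$ would satisfy $D_1z=z$ and $D_2Qz=Qz$. Then $z$ and $x_1$ would have disjoint supports, as would $Qz$ and $Qx_1$. The sizes of these four supports would sum to at most $2n$.

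But all minors of $Q$ are nonzero, so every $y\ne0$ satisfies $|\operatorname{supp}y|+|\operatorname{supp}Qy|\ge n+1$, as in the uncertainty principle of Tao [2005]. The four sizes therefore sum to at least $2n+2$. This contradiction proves (9).

#### C.4 The examples

Fix $\delta\le\delta_0$ with $2n\delta\le\gamma\eta$. On the wall, the $(q+1)$-th smallest distance from the end of a selected loop to $x^*(\theta)$ is positive and continuous. It is therefore bounded away from zero.

By (8), there is $s_0$ such that, at every $\theta$ on the wall, all but $q$ loops *escape*: after $s_0$ zero labels their state has Euclidean norm at least $r/2$, and this remains true under further zero labels.

Choose $\rho\in(0,1)$, depending only on $g$, with $f^{-1}(\rho)<g\rho$. Let $e$ be the first unit vector. Since $\|\Psi_{\theta_0}^{-1}(x)\|_2\le f^{-1}(\|x\|_2)/g$, the backward orbit of $\rho e$ decays geometrically. Since $f^{-1}(t)/t=1+O(t^2)$, its $t$-th point has norm $O(g^{-t})$.

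By local controllability, for large $s$ there is a word $\nu$ of $n$ inputs, of size $O(g^{-2s})$, that nominally steers $0$ to $\Psi_{\theta_0}^{-(2s+1)}(\rho e)$. The word $-\nu$ steers $0$ to the opposite point.

Each selected loop and each final input $u$ give one pair. The sequence of class $\pm1$ consists of:

1. the loop;
2. $s_0$ zero labels;
3. the inputs $\pm\nu$ if the pair is open, or $n$ zero labels if it is sealed;
4. $2s$ zero labels;
5. the label $(u,\pm1)$.

There are $O(n^3/\varepsilon^2)$ sequences. The nominal final state is $f(\pm f^{-1}(\rho)e+wu)$ in an open pair and $f(wu)$ in a sealed pair. Take $M_0=(2\mu/\rho)e$ and $m_0=0$. Property (I) holds if the interval of final inputs was chosen small enough.

For (II), compare each example with the reference sequence in which part 3 is zero. For a sealed pair, the states before the last label equal the reference state throughout the box.

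Now let the pair be open, let $\theta$ lie on the wall, and suppose that the loop escapes. After part 3, the distance from the reference state is $O(g^{-2s})$, uniformly in $\theta$. The reference state keeps Euclidean norm at least $r/2$. By (9), every two steps multiply the distance by at most $g_3^2$, as long as it stays below $r/4$. For large $s$ it does stay below $r/4$, and after part 4 it is $O((g_3/g)^{2s})$.

The class component changes each final activation by at most $\delta$. In both cases, therefore, for large $s$ the two final states are within $2\delta$ of $x^0=f(\tilde Vx+\tilde wu+\tilde b)$. Here $x$ is the reference state, which does not depend on $u$.

Put $a^0=M\cdot x^0+m_0$. By (7), for all but $3n+1$ final inputs,
$$|a^\pm-a^0|\le2n\delta\|M\|\le\gamma|a^0|.$$
Exceptional loops and exceptional final inputs account for at most a fraction $2\varepsilon$ of the pairs. This proves (II). □
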